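# Flatness and Adaptation in Tests of Conditional Moment Inequalities with Several Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chetverikov (2012) states that his adaptive test of conditional moment inequalities is minimax optimal, at the rate $(\log n/n)^{\tau/(2\tau+d)}$, against flat moment functions of Hölder order $\tau>d$. I show that this rate is not the minimax rate when there are $d\ge2$ covariates. I find the exact rates for every $\tau>2$ and every known convex support, assuming that the design density is bounded above and below and that violations are measured at a distance $\vartheta\ge(\log n/n)^{1/(2\tau+d)}$ from the boundary. Under his definition of flatness the minimax rate is strictly faster, and it depends on the smallest hyperplane section through the trimmed support. One test attains it without knowledge of $\tau$ and keeps its size without any smoothness. If flatness is imposed only at local maxima, and size must be controlled over nulls of smoothness $s\in[2,\tau)$, the minimax rate is the larger of his rate and $(n\vartheta)^{-s/(2s+d-1)}$. For fixed $\vartheta$, his rate is then attainable if and only if $\tau\le sd/(d-1)$.

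Keywords: Conditional Moment Inequalities, Adaptation, Minimax Rates, Convex Support.

## 1 Introduction

A conditional moment inequality (CMI) restricts a parameter by $E[m(X,W,\theta)|X]\le0$, where $X\in\mathbb R^d$. To test a value $\theta_0$, put $Y=m(X,W,\theta_0)$ and $f(x)=E[Y|X=x]$, and ask whether $f\le0$. Tests that average $Y$ with nonnegative weights are valid however rough $f$ is. In exchange, they generally gain nothing from derivatives beyond the second (Armstrong, 2014).

Chetverikov (2012), henceforth [C], proposes a way around this limit. He considers functions of Hölder order $\tau$ that are *flat*: whenever a first directional derivative vanishes, so do the higher derivatives in that direction. Let
$$h_n=(\log n/n)^{1/(2\tau+d)}.$$
For $\tau>d$, Theorem 4 of [C] says that his test detects flat violations of order larger than $h_n^\tau$. Theorem 5 of [C] says that no test detects those of smaller order. Violations are measured on the set $S_\vartheta$ of points at distance at least $\vartheta=4\sqrt d\,h_n$ from the boundary of the support $S$.

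This paper determines how far these results can be improved when $d\ge2$, $\tau>2$, $S$ is convex and $\vartheta\ge h_n$. That range includes every multivariate case with convex support in which [C] asserts exact rate optimality. There are two findings.

First, the lower bound of [C] fails on every convex support. Flatness forces the regular level sets of $f$ to consist of hyperplane sections of $S$, so a violation always extends along a thin plate. Let $a(\vartheta)$ be the smallest area of a hyperplane section of $S$ that meets $S_\vartheta$. The exact minimax rate is
$$r_n^{D}=\left(\frac{\log N}{n\,a(\vartheta)}\right)^{\tau/(2\tau+1)},\qquad N=n\,\vartheta^{2\tau+1}a(\vartheta).\tag{1.1}$$
It is always $o(n^{-\tau/(2\tau+d)})$. With the trimming of [C], the gain over $h_n^\tau$ is logarithmic on polytopes and polynomial on balls. With fixed trimming, the exponent does not depend on $d$. The proof in [C] breaks down because its radial bumps are not flat when $d\ge2$ and $\tau>2$.

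Second, the natural repair of the definition destroys the upper bound. The introduction of [C] describes the alternatives as flat at their maxima, and radial bumps can have that property. So suppose that flatness is required only at local maxima. Suppose also that the test must keep its size over nulls of smoothness $s$, where $2\le s<\tau$. The exact minimax rate is then
$$r_n^{M}=\max\left\{h_n^\tau,\ (n\vartheta)^{-s/(2s+d-1)}\right\}.\tag{1.2}$$
The unrestricted null gives the same rate as $s=2$. With the trimming of [C], (1.2) is polynomially slower than $h_n^\tau$ for every $s<\tau$. With fixed trimming, it is of order $h_n^\tau$ exactly when $\tau\le sd/(d-1)$.

These findings do not affect the size results of [C], its Theorem 4 under the printed definition, or the case $d=1$. Nor does either phenomenon arise if one simply assumes that all derivatives of $f$ vanish at a point where it attains its maximum over $S_\vartheta$.

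Other tests of CMI are due to Andrews and Shi (2013), Chernozhukov, Lee and Rosen (2013) and Armstrong and Chan (2016). The last paper obtains the rate $h_n^\tau$ adaptively under a growth condition of order $\tau$ at a contact point. In one dimension, the minimax theory is due to Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). I know of no earlier derivation of (1.1) or (1.2). The window $[s,sd/(d-1)]$ resembles the window $[s,2s]$ for adaptive $L_2$ confidence balls (Cai and Low, 2006; Robins and van der Vaart, 2006).

Several tools are borrowed. Thresholds that depend on the scale come from Dümbgen and Spokoiny (2001), and scans over nets of thin sets from Arias-Castro, Donoho and Huo (2005). Choosing a test on half of the sample goes back to Cox (1975), and comparing a smooth function with a rougher neighbor to Low (1997). Functions with planar level sets are studied by Rapcsák (1991) and Farina, Sciunzi and Valdinoci (2008). Lemma 1 below is a statement of that kind, and its proof adapts the classical argument on rulings of flat surfaces (Hartman and Nirenberg, 1959).

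Section 2 defines the two classes and gives examples. Section 3 constructs the test, and section 4 states the results. Section 5 treats intermediate notions of flatness, and section 6 concludes. Proofs are in the Appendix.

## 2 Examples

Let $[\tau]$ be the largest integer strictly below $\tau$. Let $\mathcal F(\tau,L)$ consist of the functions on the interior of $S$ whose partial derivatives of order $[\tau]$ are Hölder with exponent $\tau-[\tau]$ and constant $L$. Let $\mathcal H(\tau,L)$ be the subclass in which the derivatives of orders $0,\dots,[\tau]$ are also bounded by $L$.

**Directional flatness.** The class $\mathcal D=\mathcal D(\tau,L)$ consists of all $f\in\mathcal F(\tau,L)$ such that, for every interior point $x$ and unit vector $v$,
$$\partial_vf(x)=0\quad\Longrightarrow\quad\partial_v^if(x)=0\ \text{ for } i=2,\dots,[\tau].\tag{2.1}$$
The class $\mathcal F_{[\tau]}(\tau,L)$ of [C] imposes (2.1) on all of $\mathbb R^d$. Its definition also has a nondegeneracy clause, which the proof of Theorem 5 of [C] does not use. I omit the clause and impose (2.1) only inside $S$. Both changes enlarge the class, so my power result covers the printed one.

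Throughout, $\psi:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function that equals 1 on $[-1/2,1/2]$, vanishes outside $(-1,1)$, and has $\psi'(t)\ne0$ for $1/2<|t|<1$. For a small constant $\kappa$, a unit vector $u$ and $h\le1$, the ridge $\kappa h^\tau\psi((u\cdot x-t)/h)$ lies in $\mathcal D$ and satisfies (2.1) on all of $\mathbb R^d$. The class $\mathcal D$ also contains functions that are not ridges, such as $\kappa x_1/(x_2+C)$ for large $C$.

**Flatness at maxima.** The class $\mathcal M=\mathcal M(\tau,L)$ consists of all $f\in\mathcal H(\tau,L)$ whose derivatives of orders $2,\dots,[\tau]$ vanish at every interior local maximum, strict or not.

The radial bump $\kappa h^\tau\psi(\|x-x_0\|/h)$ lies in $\mathcal M$. It violates (2.1), because on its slope the first tangential derivative is zero and the second is not. The class $\mathcal M$ also contains
$$r+\epsilon x_1-\kappa(x_2^2+\dots+x_d^2)$$
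for small $r,\epsilon>0$, since this function has no critical point. It is positive only in a narrow tube. Such tubes produce the second term in (1.2).

## 3 The Test

The test in this section is designed for $\mathcal D$. It uses the support $S$. It does not use $\tau$, $L$, $\vartheta$, the design density or the variance of $Y$.

### 3.1 The Plates

Let $S_t$ be the set of centers of the closed balls of radius $t$ contained in $S$. For $x\in S$ and a unit vector $u$, write
$$\Sigma(x,u)=\{y\in S:\ u\cdot(y-x)=0\}.$$
Let $|\Sigma(x,u)|$ be the $(d-1)$-dimensional volume of this section, and set
$$a(\vartheta)=\inf\{|\Sigma(x,u)|:\ x\in S_\vartheta,\ \|u\|=1\}.$$

For each $h\in\{2^{-1},2^{-2},\dots\}$ with $h\ge1/n$ and each integer $j\ge1$, let
$$\Omega_{h,j}=\{(x,u):\ x\in S_h,\ \ 2^{j-1}h<\operatorname{diam}\Sigma(x,u)\le2^jh\}.$$
Take a smallest subset $\Omega'_{h,j}\subset\Omega_{h,j}$ such that each $(x_0,u_0)\in\Omega_{h,j}$ has some $(x,u)\in\Omega'_{h,j}$ with
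$$\|x-x_0\|\le h/4,\qquad\|u-u_0\|\le2^{-j}/4.\tag{3.1}$$
The *plate* attached to $(x,u)\in\Omega'_{h,j}$ is
$$A=\{y\in(x+S)/2:\ h\le u\cdot(y-x)\le2h\}.$$

### 3.2 The Rejection Rule

Put $q_j=\lceil25(dj+\log\log n)\rceil$. For each plate $A$ with index $j$, proceed as follows.

1. Count the observations with $X_i\in A$. Let $g$ be this count divided by $q_j$, rounded down. Skip the plate if $g<\log n$.
2. Taking these observations in the order of their indices, form $q_j$ groups of size $g$. Sum the $Y_i$ within each group.
3. Say that the plate *signals* if at least $0.8q_j$ of the sums are positive.

The *plate test* rejects if some plate signals.

The number of groups depends on the elongation $2^j$ of the plate and not on its size. This suffices because a convex body has few essentially different sections of any given elongation (Lemma 3). It is the reason why (1.1) contains $\log N$ rather than $\log n$.

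With a fixed number of inequalities, the test can be run on each of them, since its size tends to zero. I therefore take $Y$ to be scalar.

## 4 The Main Results

### 4.1 Assumptions

Fix $d\ge2$, $\tau>2$, $L>0$ and $\alpha\in(0,1/2)$.

**Assumption 1.** The pairs $(X_i,Y_i)$ are iid. The support $S$ of $X_i$ is a known compact convex set with inradius $R>0$. The density of $X_i$ lies between two positive constants on $S$.

**Assumption 2.** $Y_i=f(X_i)+\varepsilon_i$, where $E[\varepsilon_i|X_i]=0$. The variance $E[\varepsilon_i^2|X_i]$ is bounded below by a positive constant, and $E[|\varepsilon_i|^3|X_i]$ is bounded above by a constant.

**Assumption 3.** The trimming $\vartheta=\vartheta_n$ satisfies $h_n\le\vartheta\le\min(R,1)/4$.

Assumption 1 is the setting of Lemma 4 of [C]. Assumption 2 is weaker than its counterpart there, and the trimming of [C] satisfies Assumption 3 for large $n$. I take the constants to permit the *Gaussian model*, in which $X_i$ is uniform on $S$ and $\varepsilon_i$ is an independent $N(0,1)$ variable. All lower bounds are proved in that model.

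Measure a violation by $\rho(f)=\max_{S_\vartheta}f$. For a class of alternatives $\mathcal A$ and a class of nulls $\mathcal N'$, let $r_n^*(\mathcal A,\mathcal N')$ be the infimum of the $r>0$ for which some test does both of the following, in all models allowed by Assumptions 1 and 2:

- it rejects with probability at most $\alpha$ whenever $f\in\mathcal N'$;
- it rejects with probability at least $1-\alpha$ whenever $f\in\mathcal A$ and $\rho(f)\ge r$.

Let $\mathcal N$ be the set of all measurable $f\le0$, and let $\mathcal N_s=\mathcal N\cap\mathcal H(s,L)$.

### 4.2 Size Properties of the Test

**Theorem 1.** *Let Assumptions 1 and 2 hold. For large $n$, the plate test rejects with conditional probability at most $C/\log n$ given $X_1,\dots,X_n$, uniformly over $f\in\mathcal N$ and over the design points.*

### 4.3 Uniform Consistency under Directional Flatness

**Theorem 2.** *Let Assumptions 1–3 hold. There is a constant $K$ such that the power of the plate test tends to one uniformly over $f\in\mathcal D$ with $\rho(f)\ge Kr_n^D$. This also holds conditionally on almost every design sequence.*

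### 4.4 The Minimax Rate under Directional Flatness

**Theorem 3.** *Let Assumptions 1–3 hold. There is $c>0$ such that any tests of level $\alpha$ at $f\equiv0$ have minimum power at most $\alpha+o(1)$ over $f\in\mathcal D$ with $\rho(f)\ge cr_n^D$. Consequently,*
$$r_n^*(\mathcal D,\mathcal N')\asymp r_n^D\qquad\text{whenever }\{0\}\subset\mathcal N'\subset\mathcal N.$$

**Corollary 1.** *Under Assumptions 1–3, $r_n^D=o(n^{-\tau/(2\tau+d)})$. In three special cases the order of $r_n^D$ is as follows.*

| Support | Trimming | Order of $r_n^D$ |
|---|---|---|
| polytope | $\vartheta\asymp h_n$ | $h_n^\tau\,(\log\log n/\log n)^{\tau/(2\tau+1)}$ |
| ball | $\vartheta\asymp h_n$ | $h_n^{\tau+\tau(d-1)/(4\tau+2)}$ |
| any convex body | $\vartheta$ fixed | $(\log n/n)^{\tau/(2\tau+1)}$ |

Choose $r_n$ with $r_n^D\ll r_n\ll h_n^\tau$. Theorem 5 of [C] asserts that, conditionally on the design, no test has nontrivial uniform power at distance $r_n$. Theorems 1 and 2 give a test whose size tends to zero and whose power at that distance tends to one.

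One may ask whether the test of [C] is also better than its stated rate. For its version with known variance and plug-in critical value, any such gain is at most logarithmic.

**Proposition 1.** *Let Assumption 3 hold in the Gaussian model. Consider the test of [C] with known variance and the nonrandomized plug-in critical value. There are $f_n\in\mathcal D$ with $\rho(f_n)\ge c(n\log^2n)^{-\tau/(2\tau+d)}$ against which its power is at most $\alpha+o(1)$.*

On a ball, or with fixed trimming, that test therefore misses the minimax rate by a power of $n$.

### 4.5 The Minimax Rate under Flatness at Maxima

**Theorem 4.** *Let Assumptions 1–3 hold, and let $2\le s<\tau$. Then*
$$r_n^*(\mathcal M,\mathcal N_s)\asymp\max\left\{h_n^\tau,\ (n\vartheta)^{-s/(2s+d-1)}\right\},$$
*and $r_n^*(\mathcal M,\mathcal N)\asymp r_n^*(\mathcal M,\mathcal N_2)$.*

The test behind the upper bound uses $\tau$, $s$, $\vartheta$ and the constants of the model. The lower bound allows all of these to be known. Its alternatives are flat at every critical point, so the theorem is unchanged if flatness is required at all critical points.

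When $\vartheta\asymp h_n$, the second term equals, up to a logarithmic factor,
$$h_n^{\tau-(\tau-s)(d-1)/(2s+d-1)}.$$
Thus protecting the size against any lower degree of smoothness costs a power of $n$. In particular, Theorem 4 of [C] cannot be extended to $\mathcal M$ for any test that is valid over $\mathcal N_2$.

For example, let $d=2$ and $\tau=3$, let $S$ be a disc, and use the trimming of [C]. Up to logarithms, $h_n^\tau=n^{-3/8}$. Under the unrestricted null, the minimax rate is $n^{-45/112}$ for $\mathcal D$ and $n^{-7/20}$ for $\mathcal M$.

## 5 Flatness on Planes of Intermediate Dimension

The class $\mathcal D$ constrains $f$ along lines, and $\mathcal M$ constrains it only in the full space. For $1\le k\le d$, let $\mathcal M_k$ consist of the $f\in\mathcal H(\tau,L)$ with the following property. For every $k$-dimensional affine plane $E$, the derivatives of $f|_E$ of orders $2,\dots,[\tau]$ vanish at each local maximum of $f|_E$ in the interior of $S$. Thus $\mathcal M_d=\mathcal M$.

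The next result says exactly which of these classes allow the rate of [C] under the unrestricted null.

**Theorem 5.** *Let Assumptions 1–3 hold with $\vartheta$ fixed. If $\tau(k-1)\le2d$, then $r_n^*(\mathcal M_k,\mathcal N)=O(h_n^\tau)$. If $\tau(k-1)>2d$, then*
$$r_n^*(\mathcal M_k,\mathcal N)\asymp n^{-2/(k+3)},$$
*which is polynomially slower than $h_n^\tau$.*

When $k<d$ and $\tau(k-1)\le2d$, I do not claim that the bound $O(h_n^\tau)$ is sharp.

## 6 Conclusions

With several covariates, the value of flatness depends on the shape that it forces on a violation. Directional flatness forces a plate. The testing problem is then essentially one-dimensional, and adaptation is free. Flatness at maxima permits a narrow tube, and adaptation is free over at most a bounded range of smoothness. Exact rates for trimming below $h_n$ are not addressed here.

## A Appendix

The positive constants $c,C$ may depend on $d,\tau,s,L,\alpha,S$ and the constants in the assumptions. They do not depend on $n$, $\vartheta$, $f$, or the multipliers $K$ and $\eta$ used below. Statements are for large $n$. I write $B(x,t)$ for a closed ball and $|A|$ for volume, and fix a point $o$ with $B(o,R)\subset S$.

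### A.1 Geometry of Directionally Flat Functions

**Lemma 1.** *Let $U\subset\mathbb R^d$ be open and convex. Let $f\in C^2(U)$ satisfy $\partial_v^2f(x)=0$ whenever $\partial_vf(x)=0$. Suppose that $\nabla f(x_0)\ne0$, and put $u=\nabla f(x_0)/\|\nabla f(x_0)\|$. Then $f=f(x_0)$ and $\partial_uf>0$ throughout $\{x\in U:u\cdot(x-x_0)=0\}$. If $U=\mathbb R^d$, then $f$ is a function of $u\cdot x$ alone.*

*Proof.* Fix a unit vector $v\perp u$, and let $F(t,y)=f(x_0+tv+yu)$. Consider a level curve $y(t)$ of $F$ along which $F_y\neq0$. It is $C^2$ by the implicit function theorem. With $w=(1,y')$, two differentiations give
$$w\cdot\nabla F=0,\qquad w^\top\nabla^2F\,w+F_y\,y''=0.$$
By the first identity and the hypothesis, the quadratic form vanishes. Hence $y''=0$, so every such level curve is straight.

Let $T$ be the supremum of the $t_1$ such that, for all $t\in[0,t_1]$, we have $x_0+tv\in U$, $F(t,0)=F(0,0)$ and $F_y(t,0)>0$. The level curve through the origin is straight and has slope zero, so $T>0$.

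Fix $t_1<T$. For small $\epsilon>0$, the equation $F(t,y)=F(0,0)+\epsilon$ has a unique solution $y_\epsilon(t)$ near zero for $t\in[0,t_1]$. This solution is affine in $t$, and
$$y_\epsilon(t)/\epsilon\to1/F_y(t,0)\qquad\text{as }\epsilon\to0.$$
So $1/F_y(t,0)$ is affine on $[0,T)$.

Suppose that $T<\infty$ and $x_0+Tv\in U$. An affine function is bounded on $[0,T)$, so $F_y(T,0)>0$. By continuity, $F(T,0)=F(0,0)$ and $F_t(T,0)=0$. The level curve through $(T,0)$ is then horizontal, which contradicts the definition of $T$. As $v$ was arbitrary, the first claim follows.

If $U=\mathbb R^d$, each point with nonzero gradient lies on a whole hyperplane on which the gradient is nonzero and normal. Two such hyperplanes cannot cross, so all are parallel. Hence $\nabla f$ is everywhere a multiple of $u$. ∎

**Lemma 2.** *Let $f\in\mathcal D$ and $0<\vartheta\le R/4$. There are $x_0\in S_\vartheta$ and a unit vector $u_0$ such that*
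$$f(y)\ge\rho(f)-Ct^\tau,\qquad t=u_0\cdot(y-x_0),$$
*for all $y\in S$ with $0\le t\le\vartheta/8$ and $\operatorname{dist}(y,\partial S)\ge\operatorname{dist}(x_0,\partial S)/4$.*

*Proof.* If $f$ is constant on $S_\vartheta$, take $x_0=o$ and any $u_0$. The points $y$ in question then lie in $S_{R/4}\subset S_\vartheta$.

Otherwise, the set of maximizers of $f$ on the convex set $S_\vartheta$ has a relative boundary point $x_0$. Since $f$ is not constant near $x_0$, there are $x_i\to x_0$ with $\nabla f(x_i)\ne0$. Along a subsequence, their normalized gradients $u_i$ converge to some $u_0$.

Let $z\in\Sigma(x_0,u_0)$ be interior to $S$. Let $z_i$ be its projection on the hyperplane through $x_i$ with normal $u_i$. Then $z_i\to z$, and Lemma 1 gives $f(z_i)=f(x_i)$ and $\partial_{u_i}f(z_i)>0$ for large $i$. In the limit,
$$f(z)=\rho(f),\qquad\partial_{u_0}f(z)\ge0.$$

For $y$ as in the statement, $z=y-tu_0$ is such a point. The remaining step follows Lemma 17 of [C]. Put $\varphi(w)=f(z+wu_0)$. If $\varphi'(w)<0$ for some $w\in(0,t]$, then $\varphi'(w_0)=0$ for some $w_0\in[0,w)$. By (2.1) and Taylor's formula at $w_0$, we get $|\varphi'(w)|\le Ct^{\tau-1}$. Thus $\varphi'\ge-Ct^{\tau-1}$ on $[0,t]$, and integration gives the claim. ∎

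### A.2 The Number of Plates

**Lemma 3.** *The set $\Omega'_{h,j}$ has at most $C2^{(2d-1)j}$ elements, uniformly in $h$.*

*Proof.* Put $D=2^jh$ and $C_0=1+\operatorname{diam}(S)/R$. By the symmetry $u\mapsto-u$, it suffices to cover the pairs in $\Omega_{h,j}$ with $u\cdot(x-o)\ge0$.

For such a pair, the cap $\Gamma=\{y\in S:u\cdot(y-x)\ge0\}$ lies in $B(x,C_0D)$. To see this, take $y\in\Gamma$ and choose $t\in[0,1]$ with $z=(1-t)y+t\,o\in\Sigma(x,u)$. Convexity gives $B(z,tR)\subset S$, so $2tR\le D$. Hence
$$\|y-x\|\le t\|y-o\|+\|z-x\|\le C_0D.$$

Now take two such pairs $(x,u)$ and $(x',u')$ with $\|x-x'\|>2C_0D$. Their caps are disjoint, and they contain $p=x+hu$ and $p'=x'+hu'$ respectively. The segment from $p$ to $p'$ therefore meets $\Sigma(x,u)$ at some point $z$. This point satisfies $u\cdot(p-z)=h$ and $\|p-z\|\le2D$.

With $e=(p-p')/\|p-p'\|$, it follows that $u\cdot e\ge h/(2D)$. In the same way, $u'\cdot e\le-h/(2D)$. Hence $\|u-u'\|\ge2^{-j}$.

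Partition the sphere into at most $C2^{(d-1)j}$ cells of diameter at most $2^{-j}/4$. By the previous paragraph, the points $x$ paired with directions in one cell form a set of diameter at most $2C_0D$. Split that set into at most $C2^{dj}$ pieces of diameter at most $h/4$. Choosing one pair from each nonempty combination of a cell and a piece gives (3.1). ∎

### A.3 Geometry of Functions That Are Flat at Maxima

Call a set *$b$-separated* if its points are at mutual distances of at least $b$.

**Lemma 4.** *Let $f\in\mathcal M_k$ and $b>0$. Let $E$ be an affine plane of dimension $j\ge k$ through $x_0$. Suppose that $B(x_0,t)$ lies in the interior of $S$ and that $f(x_0)\ge r>0$. Then at least one of the following holds.*

*(a) The set $\{f\ge r/2\}\cap E\cap B(x_0,t)$ has $j$-dimensional volume at least $c\min(r^{1/\tau},t)^j$.*

*(b) The set $\{f\ge r\}\cap E\cap B(x_0,t)$ contains a $b$-separated set of at least $c(t/b)^{j-k+1}$ points.*

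*Proof.* I use induction on $j$.

Let $j=k$. For $0<w\le t/2$, let $y_w$ maximize $f$ over $E\cap B(x_0,w)$, so that $f(y_w)\ge r$. If $\|y_w-x_0\|<w$ for some $w$, then $y_w$ is a local maximum of $f|_E$. Flatness gives $f(x)\ge r-C\|x-y_w\|^\tau$ on $E\cap B(y_w,t/2)$, and (a) follows. Otherwise $\|y_w-x_0\|=w$ for every $w$. The points $x_0,y_b,y_{2b},\dots$ then give (b).

Let $j>k$. Choose orthonormal coordinates in $E$ centered at $x_0$, and consider the cubes $Q_w=[-w,w]^j$ for $0<w\le w_1=t/(2\sqrt d)$. I claim that the boundary of each $Q_w$ contains a point with $f\ge r$.

If it does not, then for small $\epsilon>0$ the function $f(x)+\epsilon\|x-x_0\|^2$ attains its maximum over $Q_w$ at a relatively interior point $y$. The Hessian of $f|_E$ is negative definite at $y$. Since $j-1\ge k$, some $k$-plane in $E$ through $y$ is orthogonal to $\nabla f(y)$. On that plane $y$ is a local maximum with nonzero Hessian. This contradicts $f\in\mathcal M_k$.

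By the claim, the values of some coordinate on $\{f\ge r\}\cap Q_{w_1}$ form a set of measure at least $w_1/d$. For each such value, apply the induction hypothesis in the corresponding slice of $E$. Use radius $t/2$ and a center in $\{f\ge r\}\cap Q_{w_1}$.

One of the two alternatives holds for a set of values of outer measure at least $ct$. If it is (a), Fubini's theorem gives (a) in $E$. If it is (b), choose at least $ct/b$ of these values that are $b$-separated. The union of the separated sets in their slices gives (b) in $E$. ∎

### A.4 Preliminary Statistical Results

**Lemma 5.** *In the Gaussian model, let $f_l=f_0+g_l$ for $l=1,\dots,J$, where $|g_l|\le1$ and $g_lg_{l'}=0$ for $l\ne l'$. Every test $\phi$ satisfies*
$$\min_lE_{f_l}\phi-E_{f_0}\phi\le\left(\frac{\exp\{2n\max_lE[g_l(X)^2]\}-1}{J}\right)^{1/2}.$$

*Proof.* The likelihood ratios $\Lambda_l$ with respect to $f_0$ satisfy
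$$E_{f_0}[\Lambda_l\Lambda_{l'}]=\left(E\,e^{g_l(X)g_{l'}(X)}\right)^n.$$
This equals 1 for $l\ne l'$, and is at most $\exp\{2nE[g_l(X)^2]\}$ for $l=l'$. Apply the Cauchy–Schwarz inequality to $E_{f_0}[\phi\,(J^{-1}\sum_l\Lambda_l-1)]$. ∎

I also use the standard properties of local polynomial fits (see Tsybakov, 2009, section 1.6). Given $m$ observations and a ball $B(y,b)\subset S$, fit a polynomial of fixed degree by least squares to the observations in the ball. Write its value at $y$ as $\sum_iW_iY_i$.

By Assumption 1, the rescaled population Gram matrix has eigenvalues between two positive constants. Bernstein's inequality, applied to each entry, gives the same for the sample matrix outside an event of probability $Ce^{-cmb^d}$. Off that event the weights reproduce polynomials of the given degree, and
$$\sum_i|W_i|\le C,\qquad\sum_iW_i^2\le\frac{C}{mb^d}.\tag{A.1}$$
If $f\in\mathcal H(s,L)$ and the degree is $[s]$, the conditional bias is then at most $Cb^s$. The conditional variance is at most $C/(mb^d)$.

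**Lemma 6.** *Under Assumptions 1–3, there is an estimator $\hat f$ based on half of the sample such that $\sup_{S_{\vartheta/4}}|\hat f-f|\le Ch_n^\tau$ with probability tending to one, uniformly over $f\in\mathcal H(\tau,L)$.*

*Proof.* Split the half sample into $\lceil16d\log n\rceil$ groups of equal size, discarding the remainder. Take a $1/n$-net of $S_{\vartheta/4}$ with at most $Cn^d$ points. At each net point and in each group, compute the fit of degree $[\tau]$ with $b=h_n/4$.

Here $mb^d\asymp h_n^{-2\tau}$. By (A.1) and Chebyshev's inequality, each fit errs by at most $Ch_n^\tau$ with probability at least $3/4$. By Hoeffding's inequality, the median over the groups fails this bound with probability at most $n^{-2d}$. A union bound covers all net points. Extend $\hat f$ by its value at the nearest net point, which adds an error of at most $C/n$. ∎

### A.5 Proofs of Theorems

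**Proof of Theorem 1.** Condition on the design. When $f\le0$, a group sum of the $Y_i$ is at most the corresponding sum of the $\varepsilon_i$. Since $g\ge\log n$, the Berry–Esseen theorem shows that this sum is positive with probability at most $1/2+C/\sqrt{\log n}\le0.6$.

The groups within a plate are independent. By Hoeffding's inequality, a plate with index $j$ signals with probability at most
$$e^{-0.08q_j}\le e^{-2dj}(\log n)^{-2}.$$
There are at most $\log_2n$ values of $h$. By Lemma 3, the rejection probability is at most
$$\frac{C}{\log n}\sum_{j\ge1}2^{(2d-1)j}e^{-2dj}\le\frac{C}{\log n}.\qquad∎$$

**Proof of Theorem 2.** Write $a=a(\vartheta)$ and
$$\bar h=\left(\frac{\log N}{na}\right)^{1/(2\tau+1)}=\vartheta\left(\frac{\log N}{N}\right)^{1/(2\tau+1)},$$
so that $r_n^D=\bar h^\tau$. A section through a point of $S_\vartheta$ contains a disc of radius $\vartheta$, so $a\ge c\vartheta^{d-1}$. Assumption 3 gives $n\vartheta^{2\tau+d}\ge\log n$. Therefore
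$$c\log n\le N\le Cn,\qquad\frac{a}{\vartheta^{d-1}}\le N,\qquad\bar h=o(\vartheta),\qquad\frac2n\le\bar h\le Ch_n.\tag{A.2}$$

Let $h$ be the dyadic number with $h\le\bar h<2h$. Suppose that $f\in\mathcal D$ and $\rho(f)\ge K\bar h^\tau$. Take $(x_0,u_0)$ from Lemma 2, and let $j$ satisfy $(x_0,u_0)\in\Omega_{h,j}$. Choose $(x,u)\in\Omega'_{h,j}$ satisfying (3.1), and let $A$ be its plate.

*Step 1: $f$ is positive on $A$.* Let $y\in A$. Since $y\in(x+S)/2$,
$$\operatorname{dist}(y,\partial S)\ge\tfrac12\operatorname{dist}(x,\partial S)\ge\tfrac14\operatorname{dist}(x_0,\partial S)\ge2h.$$
The projection of $y$ on the hyperplane of $(x,u)$ therefore lies in $\Sigma(x,u)$. This gives $\|y-x\|\le2^{j+1}h$. By (3.1),
$$|u_0\cdot(y-x_0)-u\cdot(y-x)|\le3h/4,$$
so $u_0\cdot(y-x_0)\in[0,3h]$. For $K$ large enough, Lemma 2 yields $f\ge K\bar h^\tau/2$ on $A$.

*Step 2: the volume of $A$.* Put $\lambda=|\Sigma(x,u)|/a$. The set $S$ contains the convex hull of $\Sigma(x_0,u)$ and the two points $x_0\pm\vartheta u$. The parallel section through $x$ is at distance at most $\vartheta/2$ from $\Sigma(x_0,u)$. Hence $\lambda\ge2^{1-d}$.

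Let $w\in\Sigma(x,u)$ and $t\in[h,2h]$. Both $w$ and $x+4tu$ lie in $S$, and so does their midpoint. It follows that $x+(w-x)/4+tu\in A$. Thus $|A|\ge4^{1-d}h\lambda a$, and
$$n|A|\ge c\,\lambda\,\bar h^{-2\tau}\log N.\tag{A.3}$$

*Step 3: the number of groups.* The section $\Sigma(x,u)$ contains a disc of radius $h$ about $x$, and a point at distance at least $2^{j-2}h$ from $x$. Hence $\lambda a\ge c2^jh^{d-1}$. By (A.2) and the bound $\vartheta/h\le2N$,
$$2^j\le C\lambda\,\frac{a}{\vartheta^{d-1}}\left(\frac\vartheta h\right)^{d-1}\le C\lambda N^d.$$
Also $\log\log n\le\log N+C$. Since $\lambda\ge2^{1-d}$, these bounds give
$$q_j\le C\lambda\log N.\tag{A.4}$$

*Step 4: power.* Consider the event that every plate $A'$ with $n|A'|\ge\log^2n$ contains at least $cn|A'|$ design points. This event does not involve $f$. By Lemma 3, the number of plates is polynomial in $n$. Chernoff's bound then shows that the event fails with probability at most $n^Ce^{-c\log^2n}$, which is summable. So it holds for all large $n$ along almost every design sequence.

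On this event, (A.2)–(A.4) give $g\ge c\bar h^{-2\tau}\ge\log n$ for the plate $A$. By Step 1 and Chebyshev's inequality, each group sum is nonpositive with conditional probability at most $C/K^2$. This is below $0.1$ for large $K$. By Hoeffding's inequality, $A$ fails to signal with probability at most $e^{-0.02q_j}\le(\log n)^{-1/2}$. ∎

**Proof of Theorem 3.** Choose $x_0\in S_\vartheta$ and $u$ with $|\Sigma(x_0,u)|\le2a$. The convex set $S_\vartheta$ contains $B(o,3\vartheta)$. After changing the sign of $u$ if necessary, $u\cdot(x-x_0)$ therefore takes every value in $[0,\vartheta]$ on $S_\vartheta$.

Each parallel section at distance at most $\vartheta$ from $x_0$ has area at most $2^da$. Indeed, join it to whichever of $x_0\pm\vartheta u$ lies on the opposite side. The resulting cone meets $\Sigma(x_0,u)$ in a copy of the section scaled by a factor of at least $1/2$.

Let $h=\eta\bar h$ for a small constant $\eta$, and let $J=\lfloor\vartheta/(2h)\rfloor$. Define
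$$f_l(x)=\kappa h^\tau\,\psi\left(\frac{u\cdot(x-x_0)-2(l-1)h}{h}\right),\qquad l=1,\dots,J.$$
These functions lie in $\mathcal D$, their pairwise products vanish, and $\rho(f_l)=\kappa\eta^\tau r_n^D$. Moreover,
$$nE[f_l(X)^2]\le Cnah^{2\tau+1}=C\eta^{2\tau+1}\log N,\qquad\log J\ge c\log N.$$
Since $N\to\infty$, the bound in Lemma 5 with $f_0=0$ tends to zero when $\eta$ is small. This proves the first claim. Theorems 1 and 2 supply the matching upper bound. ∎

**Proof of Corollary 1.** Put $N_0=n\vartheta^{2\tau+d}$. Then $N_0\to\infty$ and $N\ge cN_0$, so
$$r_n^D\le C\vartheta^\tau\left(\frac{\log N_0}{N_0}\right)^{\frac\tau{2\tau+1}}=Cn^{-\frac\tau{2\tau+d}}\,N_0^{\frac\tau{2\tau+d}-\frac\tau{2\tau+1}}(\log N_0)^{\frac\tau{2\tau+1}}.$$
This is $o(n^{-\tau/(2\tau+d)})$ because $d\ge2$.

For a polytope, take a vertex $v$ and a unit vector $u$ with $u\cdot(v-y)\ge c\|v-y\|$ for all $y\in S$. The point $x=v+(\vartheta/R)(o-v)$ lies in $S_\vartheta$, and $\Sigma(x,u)\subset B(v,C\vartheta)$. Hence $a(\vartheta)\asymp\vartheta^{d-1}$.

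For a ball, $a(\vartheta)$ is a constant multiple of $(2R\vartheta-\vartheta^2)^{(d-1)/2}$. For fixed $\vartheta$, it is a positive constant. Substituting these values in (1.1) gives the table. ∎

**Proof of Proposition 1.** The statistic of [C] is the maximum of $p\le Cn\log n$ ratios
$$\sum_iw_iY_i\Big/\Big(\sum_iw_i^2\Big)^{1/2}.$$
The weights of each ratio lie in $[0,1]$ and vanish outside a ball $B(x,b)$ with $x\in S$ and $b\le C$. They are at least $c$ on $B(x,b/2)$.

Put $h=(n\log^2n)^{-1/(2\tau+d)}$, fix a unit vector $u$, and let
$$f_n(y)=\kappa h^\tau\{2\psi(u\cdot(y-o)/h)-1\}.$$
Then $f_n\in\mathcal D$ and $\rho(f_n)=\kappa h^\tau$. By convexity of $S$, Chernoff's bound and a covering argument, the following holds with probability tending to one: every ball with center in $S$ and radius $b\in[h,C]$ contains between $cnb^d$ and $Cnb^d$ design points. Condition on such a design.

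The part of the slab $|u\cdot(y-o)|\le h$ inside a ball of radius $b\ge h$ contains at most $Cnhb^{d-1}$ design points. For a large constant $C'$ and $b>C'h$, it follows that $\sum_iw_if_n(X_i)\le0$. For $b\le C'h$, the Cauchy–Schwarz inequality bounds the mean of the ratio by $Ch^\tau\sqrt{nh^d}=C/\log n$.

The statistic is thus at most $\max_lZ_l+C/\log n$, where the $Z_l$ are the centered ratios. They are jointly Gaussian with unit variances, and the critical value is the $(1-\alpha)$-quantile of their maximum. Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017) states that such a maximum falls in any interval of length $\delta$ with probability at most $\delta(\sqrt{2\log p}+2)$. The conditional power is therefore at most $\alpha+C/\sqrt{\log n}$. ∎

**Proof of Theorems 4 and 5.** Throughout, either $k=d$, or $s=2$ and $\vartheta$ is fixed. Put
$$e_n=(n\vartheta^{d-k+1})^{-s/(2s+k-1)}.$$
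Since $n\vartheta^{2s+d}\ge\log n$ and $s<\tau$, both $e_n^{1/s}$ and $h_n^{\tau/s}$ are $o(\vartheta)$.

*Upper bound.* Let $r=K\max(h_n^\tau,e_n)$ and $b=\kappa r^{1/s}$. The small constant $\kappa$ is chosen first, and the large constant $K$ afterwards. Then $b=o(\vartheta)$, and
$$nr^2\,b^d(\vartheta/b)^{d-k+1}\ge cK^2.\tag{A.5}$$
Use Lemma 6 on the first half of the sample, and set
$$A=\{x\in S_{\vartheta/4}:\ \hat f(x)\ge3r/8\}.$$
Let $J\asymp(\vartheta/b)^{d-k+1}$ be the number of points guaranteed by Lemma 4(b) with $E=\mathbb R^d$, radius $\vartheta/2$ and separation $2b$. On the second half of the sample, apply the following rule.

1. If $nr^2|A|\ge K$, reject when $A$ contains observations and their average exceeds $r/8$.
2. If $nr^2|A|<K$, $s>2$, and $A$ contains $J$ points that are $2b$-separated, compute the fit of degree $[s]$ and radius $b$ at each of these points. Reject when the average of the fits exceeds $r/8$.
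3. In all other cases, accept.

Condition on the first half. In case 1, the set $A$ receives at least $cn|A|$ observations, except with probability $C/(n|A|)\le C/K$. By Chebyshev's inequality, the rejection probability is at most $C/K$ for every $f\in\mathcal N$. It is at least $1-C/K$ if $f\ge r/4$ on $A$.

In case 2 we have $k=d$, so $nb^d\ge cn^{1-d/(2s+d-1)}$. Hence (A.1) holds at all $J$ points with probability tending to one. The fits use balls with disjoint interiors. By (A.5), their average has conditional variance at most $C/(Jnb^d)\le Cr^2/K^2$.

For small $\kappa$, the bias of this average is at most $r/16$, both on $\mathcal N_s$ and on $\mathcal H(\tau,L)\subset\mathcal H(s,CL)$. So the rejection probability in case 2 is at most $C/K^2+o(1)$ on $\mathcal N_s$. It is at least $1-C/K^2-o(1)$ if $f\in\mathcal H(\tau,L)$ and $f\ge r/4$ on $A$.

For large $K$, the test therefore has level $\alpha$ over $\mathcal N_s$. When $s=2$, case 2 never occurs, and the level holds over all of $\mathcal N$.

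Now let $f\in\mathcal M_k$ with $\rho(f)\ge r$. By Lemma 6, with probability tending to one,
$$\{f\ge r/2\}\cap S_{\vartheta/4}\ \subset\ A\ \subset\ \{f\ge r/4\}.$$
It remains to rule out case 3 on this event. Apply Lemma 4 at a maximizer of $f$ over $S_\vartheta$.

- If (a) holds, then $|A|\ge ch_n^d$. So $nr^2|A|\ge cK^2\log n$, and case 1 applies.
- If (b) holds and $s>2$, then $A$ contains the required $J$ points, so case 1 or case 2 applies.
- If (b) holds and $s=2$, let $y$ be one of the $J$ points. On the half of $B(y,b)$ where $\nabla f(y)\cdot(x-y)\ge0$, we have $f\ge r-Cb^2\ge r/2$. These half-balls lie in $S_{\vartheta/4}$ and have disjoint interiors. By (A.5), $nr^2|A|\ge cK^2\ge K$, and case 1 applies.

This proves that $r_n^*\le C\max(h_n^\tau,e_n)$.

*Lower bound of order $e_n$.* Take a point at distance exactly $\vartheta$ from $\partial S$ as the origin. A supporting hyperplane at its nearest boundary point lets us choose coordinates with $S\subset\{x_1\le\vartheta\}$. Write $x=(x_1,y,z)$, with $y\in\mathbb R^{k-1}$ and $z\in\mathbb R^{d-k}$.

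Let $r=\eta e_n$ and $b=(r/\kappa)^{1/s}$, so that $b=o(\vartheta)$. Define
$$f_1(x)=r\left(1+\frac{x_1}\vartheta-\frac{\|y\|^2}{b^2}+\frac{\|z\|^2}{\operatorname{diam}(S)^2}\right),$$
$$f_0(x)=f_1(x)-3r\,\psi\left(\frac{x_1}{4\vartheta}\right)\psi\left(\frac{\|y\|}{4b}\right).$$

We have $r/\vartheta\to0$ and $r/b^2\le r/b^s=\kappa$. For small $\kappa$, it follows that $f_1\in\mathcal H(\tau,L)$ and $f_0\in\mathcal H(s,L)$.

Every $k$-plane contains a direction whose $y$-component is zero. Along that direction $f_1$ is strictly convex or strictly monotone. So $f_1$ has no local maximum on any $k$-plane, and $f_1\in\mathcal M_k$. Also $\rho(f_1)\ge f_1(0)=r$.

On $S$ we have $f_1\le3r$. Moreover, $f_1>0$ there only if $|x_1|\le2\vartheta$ and $\|y\|\le2b$, where both factors $\psi$ equal 1. Hence $f_0\in\mathcal N_s$. Finally,
$$nE[(f_1-f_0)^2(X)]\le Cnr^2\vartheta b^{k-1}\le C\eta^2,$$
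where the last step uses that $k=d$ or $\vartheta$ is fixed. By Lemma 5 with $J=1$, power exceeds size by at most $C\eta$. This is less than $1-2\alpha$ for small $\eta$.

*Lower bound of order $h_n^\tau$ when $k=d$.* Put $h=\eta h_n$. Choose $J\ge ch^{-d}$ points $x_l\in B(o,R/2)$ that are $2h$-separated. The bumps $f_l=\kappa h^\tau\psi(\|x-x_l\|/h)$ lie in $\mathcal M$ and satisfy
$$\rho(f_l)=\kappa h^\tau,\qquad nE[f_l(X)^2]\le C\eta^{2\tau+d}\log n.$$
Since $\log J\ge c\log n$, the bound in Lemma 5 with $f_0=0$ tends to zero for small $\eta$.

For $k=d$, the three bounds and the inclusion $\mathcal N_2\subset\mathcal N$ prove Theorem 4. For $s=2$ and fixed $\vartheta$, we have $e_n\asymp n^{-2/(k+3)}$. This is $O(h_n^\tau)$ if $\tau(k-1)\le2d$, and is polynomially larger than $h_n^\tau$ otherwise. Theorem 5 follows. ∎
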